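# The Prediction Horizon of Plasticity in Deep Continual Learning: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on one task after another can stop responding to further training. Wang et al. (2026) asked whether diagnostics can predict this loss of plasticity, measured by the relative loss reduction after $k$ gradient steps. They refuted several rank metrics and proved a one-step guarantee for a new metric. We ask how far ahead *any* diagnostic can see, and we answer up to constant factors for smooth networks under the squared loss. Suppose the diagnostic receives $\ell$ labeled and $n\ge\ell$ unlabeled examples, and the network has curvature at most $\gamma$ in its parameters. In the worst case, the gain of population gradient descent at training time $T=\eta k$ is predictable if and only if

$$T\lesssim \min\left\{n\log\left(1+\frac{\ell^2}{n}\right),\ \frac{\log(2+\gamma\ell)}{\gamma}\right\}.$$

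Beyond this horizon, no diagnostic can distinguish a nearly complete loss reduction from almost none. To reach the horizon, we introduce extrapolated readiness, a metric computed in one pass over the data. When $\gamma T$ is small, it predicts the gain from $O(\sqrt T)$ labels, although achieving that gain can require $\Omega(T)$ labels. When $\gamma T$ is large, the number of labels needed grows exponentially in $\gamma T$.

## 1 Introduction

In continual learning, a single network is trained on a stream of tasks. Over time it may improve less on each new task, a failure known as loss of plasticity (Lyle et al., 2023; Dohare et al., 2024). Given a checkpoint and a few examples from the next task, one would like to know whether training will succeed before collecting the data to train.

Proposed warning signs include low feature rank (Dohare et al., 2024) and dormant neurons (Sokar et al., 2023). Wang et al. (2026) evaluated such diagnostics as predictors of the $k$-step gain. They showed that high representation rank and high tangent-kernel rank are compatible with zero gain. They also introduced optimization readiness (OR), proved that it lower-bounds the one-step gain, and found it informative on small samples.

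These results concern particular metrics, and the guarantee covers one step. They leave open what the best possible diagnostic can do at long horizons. They also leave open whether a diagnostic can use less data than training itself.

We settle both questions, in the worst-case sense, for smooth networks under the squared loss. The answer is the *prediction horizon*

$$T^\star\doteq\min\left\{n\log\left(1+\ell^2/n\right),\ \gamma^{-1}\log(2+\gamma\ell)\right\},\tag{1}$$

where the second term is infinite if $\gamma=0$. Our contributions are as follows.

1. We construct two counterexamples that defeat every diagnostic once $T$ exceeds a constant multiple of $T^\star$. The diagnostic may use labels, inspect the weights, run trial optimizations, and spend unlimited computation.
2. We introduce Extrapolated Readiness (ER). When $\gamma T$ is small, it predicts the gain from $O(\sqrt T)$ labels and $O(T)$ unlabeled inputs, or from $T^{0.51}$ labels and $O(T/\log T)$ unlabeled inputs. Its guarantee does not depend on the number of parameters or the conditioning of the kernel.
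3. We show that the upper and lower bounds match in $n$, $\ell$, and $\gamma$ simultaneously. We also transfer the guarantee for ER to mini-batch training with small gradient noise.

## 2 Preliminaries and Problem Setup

A task is a distribution $P$ over pairs $z=(x,y)$ with real labels. We write $\|\cdot\|$ for the $L^2(P)$ norm and for operator norms, $\|\cdot\|_4$ for the $L^4(P)$ norm, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes a universal constant, and subscripts show any further dependence.

A network $f_\theta$ has residual $R(\theta)\doteq y-f_\theta(x)$ and loss $\mathcal L(\theta)\doteq\frac12\|R(\theta)\|^2$. The checkpoint is $\theta_0$, and $r\doteq R(\theta_0)$.

**Trainability target.** Fix $0<\eta\le1/4$ and $k\ge1$, and let $T\doteq\eta k$. Following Wang et al. (2026), the full-support gain is

$$\mathcal G^{(k)}_{\rm full}\doteq1-\frac{\mathcal L(\theta_k)}{\mathcal L(\theta_0)},\qquad \theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t).$$

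The mini-batch gain $\mathcal G^{(k)}$ is the expected relative reduction when each step instead uses $m$ fresh examples.

**Tangent model.** Define $(\Phi_\theta w)(z)\doteq\langle\nabla_\theta f_\theta(x),w\rangle$. At the checkpoint, write

$$\phi(x)\doteq\nabla_\theta f_{\theta_0}(x),\qquad\Phi\doteq\Phi_{\theta_0},\qquad H\doteq\Phi^*\Phi=\mathbb E[\phi\phi^\top],\qquad K\doteq\Phi\Phi^*.$$

Thus $K$ is the neural tangent kernel operator. Gradient descent on the tangent model $f_{\theta_0}+\Phi w$ has residual $r_t\doteq(I-\eta K)^tr$.

**Assumption 2.1 (curvature).** For every $x$, the gradient $\nabla_\theta f_\theta(x)$ has norm at most $1$ and is $\gamma$-Lipschitz in $\theta$, where $\gamma\in[0,1]$.

**Assumption 2.2 (residuals).** For a fixed $B\ge2$, we have $|r|\le1$ almost surely, $\|r\|\ge1/B$, and $\|(I-K)^sr\|_4\le B$ for all integers $s\ge0$.

The bounds of $1$ fix the units, and depth and width are unrestricted. The case $\gamma=0$ includes training the last layer of any network with bounded features. Our upper bounds for the full-support gain use Assumption 2.1 only within distance $\sqrt T+1$ of the checkpoint. The fourth-moment condition excludes extreme predictions on rare inputs, and Section 4 shows that it cannot be dropped.

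**Diagnostics.** The data consist of $\ell$ labeled examples and $n\ge\ell$ unlabeled inputs, all drawn independently from the task. A *diagnostic* is any randomized function of the data, the network, the checkpoint, and $(\eta,k,\gamma,B)$. Its *error* is its expected absolute distance from $\mathcal G^{(k)}_{\rm full}$.

## 3 Theoretical Falsifications of All Plasticity Metrics

To rule out every diagnostic at once, we build tasks that produce almost the same data and have opposite outcomes. Throughout, $0<\varepsilon<1/4$.

**Definition 3.1 (hard pair).** An $\varepsilon$-hard pair consists of a network, a checkpoint, and two priors $\mu_0,\mu_1$ over tasks satisfying Assumptions 2.1 and 2.2, such that:

- the gain is at most $\varepsilon$ under $\mu_0$ and at least $1-\varepsilon$ under $\mu_1$;
- the two laws of the data are within total variation distance $\varepsilon$.

For any diagnostic, the average errors under the two priors sum to at least $(1-2\varepsilon)(1-\varepsilon)$. Its error on some task is therefore at least $1/2-2\varepsilon$. Always answering $1/2$ is almost as good.

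We use the following lemma for both the lower and the upper bounds.

**Lemma 3.2 (stability and descent).** Under Assumption 2.1, the following hold for any distribution $P$.

(i) Let $e=\theta'-\theta$ and $\Delta=R(\theta')-R(\theta)$, and suppose $\|R(\theta)\|,\|R(\theta')\|\le\rho$. Then

$$\langle\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta),e\rangle\ge\|\Delta\|^2-\gamma\rho|e|^2.$$

A gradient step from both points multiplies their distance by at most $\exp(\eta\gamma\rho)$.

(ii) If $\|r\|\le1$, then $\mathcal L(\theta_t)$ is nonincreasing, $|\theta_t-\theta_0|^2\le\eta t$, and $|\nabla\mathcal L(\theta_k)|\le\exp(\gamma T)/\sqrt T$.

See Appendix B.1 for the proof.

**Shared Construction.** Take inputs $j\in\{1,\dots,S\}$, the model $f_\theta(j)=\theta^{(j)}$, the zero checkpoint, and labels in $\{\pm1\}$. Call an input *clean* if its label is a fixed sign, and *noisy* if its label is a fresh fair sign. If every input is of one of these types and input $j$ has probability $p_j$, then both assumptions hold with $\gamma=0$, and

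$$\mathcal G^{(k)}_{\rm full}=\sum_{j\text{ clean}}p_j\left(1-(1-\eta p_j)^{2k}\right).\tag{2}$$

This model already shows why OR does not determine the gain. Here OR depends on the task only through $\sum_{j\text{ clean}}p_j^2$. A task uniform on $S$ clean inputs therefore has the same OR as a task whose only clean input has probability $S^{-1/2}$. Their gains tend to $1$ and $S^{-1/2}$, respectively.

**Rare-Input Counterexample.** The labels reveal whether an input is clean only if it is labeled at least twice. We arrange for inputs of negligible total mass to imitate the repeated observations of the rest.

**Theorem 3.3.** If $n\ge\ell\ge C_\varepsilon$ and $T\ge C_\varepsilon\, n\log(1+\ell^2/n)$, then there is an $\varepsilon$-hard pair whose network is linear in its parameters.

See Appendix B.2 for the proof.

**Curvature Counterexample.** We next add a nonlinear output whose gradient vanishes at the checkpoint. Training amplifies a weak pattern in the labels, and that pattern decides whether the output ever becomes active.

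**Theorem 3.4.** If $\gamma\in(0,1]$ and $T\ge C_\varepsilon\gamma^{-1}\log(2+\gamma\ell)$, then there is an $\varepsilon$-hard pair. All its tasks have the same input distribution, so it is hard for every $n$.

See Appendix B.3 for the proof. The sharp construction uses a specially designed output function. A single smoothed ReLU unit gives the same conclusion with $\log(2+\ell)$ in place of $\log(2+\gamma\ell)$.

Both theorems also limit ranking. Take two disjoint copies of the input space, each of probability $1/2$. Let network $i$ act on copy $i$ and output zero on the other. Its gain is half the original gain at learning rate $\eta/2$. Draw the two tasks from $\mu_0\otimes\mu_1$ or from $\mu_1\otimes\mu_0$, with equal probability. After doubling $C_\varepsilon$, the gains differ by at least $1/2-\varepsilon$, while the two data laws are within distance $2\varepsilon$. No diagnostic then has pairwise ranking accuracy above $1/2+\varepsilon$.

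## 4 Extrapolated Readiness

Gradient descent on the tangent model depends on the labels only through one vector,

$$b\doteq\mathbb E[r\phi]=-\nabla\mathcal L(\theta_0).$$

We estimate this vector twice, independently. One estimate drives a short optimization run on unlabeled inputs, and the other measures its progress. A signed average of the measurements then extrapolates beyond the end of the run.

**Definition 4.1 (Extrapolated Readiness).** Choose integers $d,u,J\ge1$ with $N\doteq(d+1)J\le n$. Let $p(v)=\sum_{i=0}^dp_iv^i$ be the explicit approximation of $v^u$ in Theorem A.1. Set

$$\alpha\doteq\frac{2T}{uJ},\qquad c_s\doteq\frac{p_{\lfloor s/J\rfloor}}J\quad(0\le s<N).$$

Let $\hat b,\hat b'$ be the averages of $r\phi$ over two disjoint sets of $\lfloor\ell/2\rfloor$ labeled examples. Let $\hat V$ be the average of $r^2$ over all labeled examples. Starting at $w_0=0$, use the unlabeled inputs to compute

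$$w_s=w_{s-1}+\alpha\left(\hat b-\phi(x_s)\langle\phi(x_s),w_{s-1}\rangle\right).$$

Then

$$\mathrm{ER}\doteq\operatorname{clip}_{[0,1]}\left(\frac1{\hat V}\sum_{s<N}c_s\langle\hat b',w_s\rangle\right),$$

with $\mathrm{ER}=0$ if $\hat V=0$.

ER takes one backward pass per example and stores a constant number of parameter vectors. The first measurement, $\langle\hat b',w_1\rangle/\alpha$, is an unbiased estimate of the squared gradient norm used in OR.

**Lemma 4.2 (tangent approximation).** Under Assumption 2.1, if $\|r\|\le1$ and $\gamma T\le1$, then $\|R(\theta_k)-r_k\|\le4\sqrt{\gamma T}$.

**Theorem 4.3 (ER predicts the gain).** Suppose Assumptions 2.1 and 2.2 hold, $1\le\ell/2\le N\le\ell^2$, $T\le uJ/4$, and $\gamma T\le1$. Then ER has error at most

$$CB^2\left[\exp\left(-\frac{d^2}{2u}\right)+\frac1u+\frac1k+\sqrt{\gamma T}+B\,4^d\left(\frac N{\ell^2}\right)^{1/4}\right].$$

See Appendices B.4 and B.5 for the proofs. The first term allows $u$ of order $d^2$, so ER reaches times of order $Nd$. The last term allows $d$ of order $\log(\ell^2/N)$. Together they give the first term of (1).

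For the remaining regime, we use the *empirical gain*. This is the relative reduction in training loss after $k$ full-batch steps on the labeled sample, taken to be zero if the initial training loss is zero.

**Theorem 4.4.** Under Assumptions 2.1 and 2.2, the empirical gain has error at most

$$CB^2\exp(3\gamma T)\left(\frac{1+T}{\ell}\right)^{1/8}.$$

See Appendix B.6 for the proof. We can now state the main result.

**Theorem 4.5 (the prediction horizon).** For every $\varepsilon\in(0,1/4)$ and $B\ge2$, there are constants $c_{\varepsilon,B},C_{\varepsilon,B}>0$ such that the following hold for all $n\ge\ell\ge C_{\varepsilon,B}$, $\gamma\in[0,1]$, $\eta\in(0,1/4]$, and $k\ge1$.

(i) If $T\le c_{\varepsilon,B}T^\star$, then one diagnostic has error at most $\varepsilon$ for every network, checkpoint, and task satisfying Assumptions 2.1 and 2.2. It is either ER or the empirical gain, chosen without looking at the data.

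(ii) If $T\ge C_{\varepsilon,B}T^\star$, then every diagnostic has error at least $1/2-2\varepsilon$ on some such instance.

See Appendix B.7 for the proof.

When $\gamma T$ is small and unlabeled inputs are plentiful, prediction thus takes $\Theta(\sqrt T)$ labels. Learning can take $\Omega(T)$. Indeed, on $S\asymp T$ equally likely clean inputs with random signs, the gain (2) is bounded away from zero. A learner with $\ell$ labels, however, reduces the expected loss by a fraction of at most $\ell/S$.

When $\gamma T$ is large, prediction takes $\gamma^{-1}\exp(\Theta(\gamma T))$ labels, however many unlabeled inputs are available.

**Necessity of a Tail Condition.** Consider a one-parameter linear model and a large constant $\omega$. A task with one input, of feature $\sqrt{\omega/T}$ and label $1$, has gain at least $1-\exp(-2\omega)$. Now add an input of probability $\omega^2/T$, with feature $1$ and label $0$. The gain is at most $b^2/(H\|r\|^2)\le1/\omega$, but the data law changes by at most $2n\omega^2/T$. Without the fourth-moment condition, the horizon would therefore be $O(n)$.

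**Mini-Batch Training.** The guarantee for ER carries over when gradient noise is small.

**Theorem 4.6.** Suppose Assumptions 2.1 and 2.2 hold.

(i) If $\gamma=0$, then $0\le\mathcal G^{(k)}_{\rm full}-\mathcal G^{(k)}\le16\eta/m$ for every $k$.

(ii) For any $\gamma$, let $\widetilde{\mathcal G}$ be the relative loss reduction realized by a mini-batch run, clipped to $[0,1]$. Then

$$\mathbb E\left|\widetilde{\mathcal G}-\mathcal G^{(k)}_{\rm full}\right|\le CB\sqrt{(\gamma T+\eta/m)\log(3+T)}.$$

See Appendix B.8 for the proof. For $\gamma=0$, both parts of Theorem 4.5 therefore hold for the mini-batch gain, with the error bounds changed by at most $16\eta/m$.

## 5 Related Work

**Diagnostics and Forecasts of Trainability.** Lyle et al. (2023) observed that common diagnostics correlate inconsistently with plasticity. Wang et al. (2026) introduced the prediction target used here and proved counterexamples for particular metrics. Zancato et al. (2020) forecast training time from the tangent model. Hofmann and Mäder (2026) test empirically whether training history improves forecasts. Our results determine the data requirements of the best possible diagnostic.

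**Estimating Learnability.** The closest statistical work is by Kong and Valiant (2018), who build on Dicker (2014). They estimate the best linear loss in dimension $D$ from $O(\sqrt D)$ labels when the covariance is known, or is estimated from at least order $D$ unlabeled inputs. Foster et al. (2019) give a related bound under sub-Gaussian and minimum-eigenvalue conditions. The square-root saving in labels originates in this literature.

For unknown covariance, Kong and Valiant obtain polynomial savings in the total sample size. They assume linearly transformed independent coordinates and linear labels with independent noise, and they doubt that a fully general agnostic version holds. For the loss at a given training time, our theorem needs no independence, label model, or eigenvalue condition. It shows that exactly a logarithmic saving survives, and it gives the full trade-off between labeled and unlabeled data. Like their estimator, ER uses products of independent samples to estimate polynomials of the covariance.

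**Extrapolation and Lower Bounds.** Signed extrapolation from a small sample goes back to Good and Toulmin (1956). Orlitsky et al. (2016) and Valiant and Valiant (2016) reached the range $n\log n$ for counting unseen species. That problem is closely related to (2), where the kernel is diagonal. ER attains the same range for general kernels. Weighted averages of iterates were used as spectral filters by Neu and Rosasco (2018). Theorem 3.3 uses Poissonized moment matching, as in Wu and Yang (2019), with quadratically spaced nodes inspired by Špalek (2008).

**Linearization and Stability.** Lemma 4.2 follows the theory of lazy training (Chizat et al., 2019). Boix-Adserà and Littwin (2023) identified the sharp time scale of this approximation for gradient flow. Lemma 3.2 and Theorem 4.4 use weak-convexity arguments of the kind in Richards and Kuzborskij (2021). We prove the versions we need. Theorem 3.4 shows that the time scale $1/\gamma$ constrains every diagnostic, including those that never linearize.

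## 6 Discussion and Conclusion

We determined how far ahead trainability can be predicted from limited data. On time scales where the tangent model is guaranteed to be accurate, prediction needs quadratically fewer labels than learning. On longer time scales, training can amplify differences between tasks that the sample does not reveal, and training on the sample is an optimal diagnostic up to constants in the horizon.

The results have several limits. They concern scalar outputs and the squared loss, and they cover ReLU networks only through last-layer training or the tangent model. The lower bounds are worst-case constructions, so checkpoints from a particular training process may be easier to assess. The matching mini-batch bounds require $\gamma=0$ and small $\eta/m$. Finally, the constants are not optimized, and we have not evaluated ER experimentally.

## A Math Background

**Theorem A.1 (Newman and Rivlin, 1976; Sachdeva and Vishnoi, 2014).** Let $\mathsf T_j$ be the Chebyshev polynomials of the first kind, and let $Y$ be a sum of $u$ independent fair signs. The polynomial

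$$p(v)\doteq\mathbb E\left[\mathsf T_{|Y|}(v)\,\mathbb I(|Y|\le d)\right]$$

has degree at most $d$ and satisfies $|p(v)-v^u|\le2\exp(-d^2/(2u))$ on $[-1,1]$.

The recurrence $\mathsf T_{j+1}=2v\mathsf T_j-\mathsf T_{j-1}$ also shows that its coefficients satisfy $\sum_i|p_i|\le3^d$.

**Theorem A.2 (von Bahr and Esseen, 1965).** For real martingale differences $X_j$ and $1\le q\le2$, we have $\mathbb E|\sum_jX_j|^q\le2\sum_j\mathbb E|X_j|^q$.

We also use the elementary bounds

$$x(1-x)^s\le\frac1{s+1}\quad(0\le x\le1),\qquad 0\le\exp(-x)-(1-x/j)^j\le\frac1j\quad(0\le x\le j).\tag{3}$$

## B Proof of Theoretical Results

Auxiliary symbols are local to each proof.

### B.1 Proof of Lemma 3.2

Assumption 2.1 gives $\|\Phi_\theta\|\le1$, $\|\Phi_{\theta'}-\Phi_\theta\|\le\gamma|e|$, and

$$\max\{\|\Delta+\Phi_\theta e\|,\ \|\Delta+\Phi_{\theta'}e\|\}\le\gamma|e|^2/2.\tag{4}$$

(i) Since $\nabla\mathcal L(\theta)=-\Phi_\theta^*R(\theta)$, the inner product equals $\langle R(\theta),\Phi_\theta e\rangle-\langle R(\theta'),\Phi_{\theta'}e\rangle$. The first claim follows from (4). Also, $|\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta)|\le\|\Delta\|+\gamma\rho|e|$. The squared distance after one step is therefore at most

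$$(1+2\eta\gamma\rho+2\eta^2\gamma^2\rho^2)|e|^2-2\eta(1-\eta)\|\Delta\|^2\le\exp(2\eta\gamma\rho)|e|^2.$$

(ii) Write $R_t=R(\theta_t)$ and $g_t=\nabla\mathcal L(\theta_t)$. Suppose inductively that $\|R_t\|\le1$, so that $|g_t|\le1$. By (4),

$$R_{t+1}=(I-\eta\Phi_{\theta_t}\Phi_{\theta_t}^*)R_t+q,\qquad\|q\|\le\eta^2|g_t|^2/2.$$

Hence $\|R_{t+1}\|^2\le\|R_t\|^2-(2\eta-3\eta^2)|g_t|^2\le\|R_t\|^2-\eta|g_t|^2$.

Thus $\sum_t\eta|g_t|^2\le1$, and Cauchy–Schwarz gives the distance bound. Some $t<k$ has $|g_t|^2\le1/T$. Part (i), applied to consecutive iterates, gives $|g_{t+1}|\le\exp(\eta\gamma)|g_t|$. This proves the gradient bound. ∎

### B.2 Proof of Theorem 3.3

Use the shared construction, giving each clean input an independent fair sign. Let $\omega=\lceil64/\varepsilon^2\rceil$.

First suppose $\ell^2<n$. Take $S=\omega\ell^2$ equally likely inputs, all noisy under $\mu_0$ and all clean under $\mu_1$. The data laws agree unless an input is labeled twice, which has probability at most $1/\omega$. By (2), the gains are $0$ and at least $1-\exp(-2T/S)$. Since $\ell^2\le n\log_2(1+\ell^2/n)$ in this case, the claim follows.

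Now suppose $\ell^2\ge n$. Set $M=\lceil\log_2(1+\ell^2/n)\rceil$ and $S=100\omega nM$. For $-M\le i\le M$, define

$$\lambda_i=1+\omega i^2,\qquad h_i=\binom{2M}{M+i}\Big/\binom{2M}{M},\qquad\pi_i=\frac{h_i}{Z\lambda_i^2},$$

where $Z$ normalizes $\pi$. Note that $h_i\le h_0=1$ and $Z\ge1$.

Give each input $j$ an independent level $I_j\sim\pi$. Set $p_j=\lambda_{I_j}/\Lambda$, where $\Lambda=\sum_j\lambda_{I_j}\ge S$. Under $\mu_1$, the inputs of even level are clean. Under $\mu_0$, the inputs of odd level are clean. All other inputs are noisy.

*The gains differ.* We have

$$\mathbb E[\lambda_{I_j}\mathbb I(I_j\ne0)]\le\sum_{i\ne0}(\omega i^2)^{-1}\le4/\omega.$$

By Markov's inequality, the event

$$E=\Big\{\sum_j\lambda_{I_j}\mathbb I(I_j\ne0)\le\varepsilon S/2\Big\}$$

has probability at least $1-\varepsilon/8$. On $E$, the inputs of level zero have total probability at least $1-\varepsilon/2$, and each has probability at least $1/(2S)$. By (2), the gain is at most $\varepsilon/2$ under $\mu_0$. It is at least $1-\varepsilon$ under $\mu_1$ once $T\ge S\log(2/\varepsilon)$.

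*The data laws are close.* We first compare the priors without conditioning on $E$. Put $q_i=\lambda_i/S$. Suppose an input of level $i$ is observed $\mathrm{Poisson}(2\ell q_i)$ times with labels and, independently, $\mathrm{Poisson}(2nq_i)$ times without labels. The observations are then independent across inputs.

Clean and noisy inputs have the same label law when labeled at most once. The total variation distance for one input is therefore at most

$$\sum_{a\ge2,\ a'\ge0}\frac{(2\ell)^a(2n)^{a'}}{a!\,a'!}\left|\sum_i(-1)^i\pi_iq_i^{a+a'}\exp(-2(\ell+n)q_i)\right|.\tag{5}$$

Define

$$m_t=\sum_i(-1)^i\pi_iq_i^{t+2}=\frac1{ZS^2}\sum_i(-1)^ih_iq_i^t.$$

For $t<M$, this is a multiple of the $2M$-th finite difference of a polynomial in $i$ of degree $2t$. Hence $m_t=0$. For every $t$, the bound $q_i\le M/(50n)$ gives $|m_t|\le3MS^{-2}(M/(50n))^t$.

Expand the exponential in (5) and collect powers of $q_i$. Using $a!\ge(a-2)!$, $\ell\le n$, and $t!\ge(t/3)^t$, we bound (5) by

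$$4\ell^2\sum_{t\ge M}\frac{(8n)^t}{t!}|m_t|\le\frac{12M\ell^2}{S^2}\sum_{t\ge M}\frac{(0.16M)^t}{t!}\le\frac{24M\ell^2\,2^{-M}}{S^2}.$$

Summing over the $S$ inputs gives distance at most $1/\omega$.

To recover the original experiment, randomly order the labeled and unlabeled observations, and keep the first $\ell$ and $n$. Since $\Lambda\ge S$, Chebyshev's inequality shows that there are too few observations with probability at most $4/\ell$.

Finally, condition both priors on $E$. The resulting distance is at most $1/\omega+8/\ell+\varepsilon/4$, which is at most $\varepsilon$ when $\ell\ge16/\varepsilon$. ∎

### B.3 Proof of Theorem 3.4

Let $D$ be the smallest multiple of $200$ such that $D\ge1/\gamma$ and $2^{D/8}\exp(-D/8)\le\varepsilon/2$. Then $D\le C_\varepsilon/\gamma$. Set

$$S=2D,\qquad p=\varepsilon/32,\qquad\beta=\min\left\{\frac12,\ \frac{\varepsilon}{400}\sqrt{D/\ell}\right\}.$$

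*Sign patterns.* We use the Gilbert–Varshamov construction. Since $\sum_{i\le D/100}\binom Di<2^{D/8}$, we can greedily choose $D$ vectors in $\mathbb F_2^{D/8}$ such that any $D/100$ of them are linearly independent. Their inner products with a uniform vector define a random sign pattern in $\{\pm1\}^D$. Any $D/100$ of its coordinates are independent and fair, and its support $U$ has size at most $2^{D/8}$.

Under $\mu_0$, draw $\sigma$ from this distribution. Under $\mu_1$, draw $\sigma$ uniformly, conditioned on

$$\langle\sigma,\sigma'\rangle\le D/2\quad\text{for all }\sigma'\in U.\tag{6}$$

By Hoeffding's inequality and a union bound, this conditioning removes probability at most $\varepsilon/2$.

*Network and task.* Let $\mathcal C\subset\mathbb R^S$ be the convex cone generated by the vectors $(\mathbf1,\sigma')$ with $\sigma'\in U$, and let $\Pi$ be the projection onto it. Define

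$$F(s)=h(|s-\Pi s|),\qquad h(t)=\begin{cases}t^2/2,&t\le1,\\t-1/2,&t>1.\end{cases}$$

The gradient of $F$ is the projection of $s-\Pi s$ onto the unit ball. It has norm at most $1$ and is $1$-Lipschitz.

Keep $f_\theta(j)=\theta^{(j)}$ for $1\le j\le S$, and add an input $*$ with $f_\theta(*)=F(\theta/\sqrt S)$. The checkpoint is zero. Input $*$ has probability $1-p$ and label $1$. Input $j$ has probability $p/S$ and a sign label with mean $\beta(\mathbf1,\sigma)_j$.

Assumption 2.1 holds because $1/S\le\gamma$. Assumption 2.2 holds because $|r|=1$ and the predictions of the tangent model stay in $[-\beta,\beta]$.

Write $s=\theta/\sqrt S$, $u=(\mathbf1,\sigma)/\sqrt S$, and $\tau=\eta/S$. Then

$$2\mathcal L=(1-p)(1-F(s))^2+p\left(1-2\beta\langle u,s\rangle+|s|^2\right),$$

$$s_{t+1}=s_t+\tau\left[(1-p)(1-F(s_t))\nabla F(s_t)+p(\beta u-s_t)\right].\tag{7}$$

*Gain under $\mu_0$.* Here $u\in\mathcal C$. The iterates stay on the segment $[0,\beta u]$, where $F$ and its gradient vanish. The gain is at most $p$.

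*Gain under $\mu_1$.* Let $t_0$ be the first time that $F(s_t)>1-\varepsilon$, and put $v=(-\frac12\mathbf1,\sigma)/\sqrt S$. Then $|v|\le1$ and $\langle v,u\rangle=1/4$. By (6), $v$ has nonpositive inner product with every point of $\mathcal C$.

Let $a_t=\langle v,s_t\rangle$. For $t<t_0$,

$$a_t\le\langle v,s_t-\Pi s_t\rangle\le|s_t-\Pi s_t|\le3/2.$$

Moreover, $\nabla F(s_t)$ equals $s_t-\Pi s_t$ times a factor in $[2/3,1]$. Induction in (7) gives $a_t\ge0$ and

$$a_{t+1}\ge(1+\tau\varepsilon/2)a_t+\tau\varepsilon\beta/128.$$

Thus $a_t+\beta/64\ge(\beta/64)(1+\tau\varepsilon/2)^t$ for $t<t_0$. It follows that

$$\eta t_0\le5S\varepsilon^{-1}\log(97/\beta)\le C_\varepsilon\gamma^{-1}\log(2+\gamma\ell).$$

We next bound the loss at time $t_0$. The projection $\Pi$ is positively homogeneous and nonexpansive, and $\Pi(s+c(s-\Pi s))=\Pi s$ for $c\ge0$. Hence (7) gives

$$|\Pi s_{t+1}|\le(1-\tau p)|\Pi s_t|+\tau p\beta\qquad(t<t_0).$$

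So $|\Pi s_t|\le1/2$ for $t\le t_0$, and $|s_t|\le2$ for $t<t_0$. Since $F$ is $1$-Lipschitz, (7) also gives $F(s_{t_0})\le1+3p$. Therefore $|1-F(s_{t_0})|\le\varepsilon$ and $|s_{t_0}|\le3$, and

$$2\mathcal L(\theta_{t_0})\le\varepsilon^2+16p\le\varepsilon.$$

Initially $2\mathcal L=1$. By Lemma 3.2(ii), the gain is at least $1-\varepsilon$ for every $k\ge t_0$.

*The data laws are close.* First omit the conditioning (6), and fix the sampled inputs. Suppose the input carrying $\sigma_j$ is labeled $N_j$ times. By Pinsker's inequality, its label laws for $\sigma_j=\pm1$ have total variation distance $\delta_j\le2\beta\sqrt{N_j}$.

Both laws can be generated by using a common distribution with probability $1-\delta_j$, and consulting $\sigma_j$ otherwise. The set of consulted coordinates is independent of $\sigma$. Its expected size is at most $2\beta\sqrt{D\ell}$, by Cauchy–Schwarz.

If at most $D/100$ coordinates are consulted, the two priors give the same data law. The remaining event has probability at most $200\beta\sqrt{\ell/D}\le\varepsilon/2$. Restoring (6) adds at most $\varepsilon/2$. ∎

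For the single-unit version, take a scalar $s=\sqrt\gamma\,\theta$, the cone $\mathcal C=(-\infty,0]$, and one ordinary input with output $s$. Give that input label mean $\beta u$, where $\beta=\varepsilon/(2\sqrt\ell)$, with $u=-1$ under $\mu_0$ and $u=1$ under $\mu_1$. The analysis of (7) applies with $\tau=\eta\gamma$ and $v=1$. Pinsker's inequality bounds the distance between the data laws by $\varepsilon$.

### B.4 Proof of Lemma 4.2

Let $w_t=\theta_t-\theta_0$, let $\bar w_t$ be the iterates of the tangent model, and put $e_t=w_t-\bar w_t$. Define

$$q_t=R(\theta_t)-(r-\Phi w_t),\qquad a_t=(\Phi_{\theta_t}-\Phi)^*R(\theta_t).$$

For $t\le k$, Lemma 3.2(ii) and (4) give $\|q_t\|\le\gamma T/2$ and $|a_t|\le\gamma\sqrt T$. The error obeys

$$e_{t+1}=(I-\eta H)e_t+\eta\Phi^*q_t+\eta a_t.\tag{8}$$

For any $e$ and $q$,

$$|e-\eta\Phi^*(\Phi e-q)|^2\le|e|^2-2\eta\langle\Phi e,\Phi e-q\rangle+\eta\|\Phi e-q\|^2\le|e|^2+\eta\|q\|^2.$$

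Split the solution of (8) into the parts driven by $q_t$ and by $a_t$. At time $k$, their norms are at most $\gamma T^{3/2}/2$ and $\gamma T^{3/2}$. Thus $|e_k|\le\frac32\gamma T^{3/2}$.

Next, the definitions give

$$He_k=\Phi^*r_k+\nabla\mathcal L(\theta_k)+a_k+\Phi^*q_k.$$

Apply Lemma 3.2(ii) to the network and to the tangent model. Since $\gamma T\le1$, the first three terms have norms at most $1/\sqrt T$, $3/\sqrt T$, and $1/\sqrt T$. Taking the inner product with $e_k$ yields

$$\|\Phi e_k\|^2\le\tfrac{15}2\gamma T+\tfrac12\sqrt{\gamma T}\,\|\Phi e_k\|.$$

Hence $\|\Phi e_k\|\le3\sqrt{\gamma T}$. The claim follows from $R(\theta_k)-r_k=q_k-\Phi e_k$. ∎

### B.5 Proof of Theorem 4.3

Put $A=3^d$, $h=\lfloor\ell/2\rfloor\ge\ell/3$, and $Q=1+N/h\le5N/\ell$. The hypotheses give $\alpha\le1/2$. Write

$$W=\sum_{s<N}c_sw_s,\qquad\hat D=\langle\hat b',W\rangle,\qquad M_s=\alpha\sum_{i<s}(I-\alpha H)^i.$$

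Then $\mathbb E[w_s\mid\hat b]=M_s\hat b$. Both $\hat b$ and $\hat b'$ have mean $b=\Phi^*r$ and covariance at most $H/h$.

*Step 1: bias.* By independence, $\mathbb E\hat D=\langle r,\psi(K)r\rangle$, where

$$\psi(\lambda)=\sum_{s<N}c_s\left(1-(1-\alpha\lambda)^s\right).$$

For $\lambda\in[0,1]$, let $v=(1-\alpha\lambda)^J$ and $\bar v=J^{-1}\sum_{s<J}(1-\alpha\lambda)^s\in[v,1]$. Then $\psi(\lambda)=p(1)-p(v)\bar v$. Theorem A.1 and (3) give

$$|\psi(\lambda)-(1-v^u)|\le4\exp(-d^2/(2u))+1/u.$$

By (3), $v^u$ is within $1/(uJ)$ of $\exp(-2T\lambda)$, and $(1-\eta\lambda)^{2k}$ is within $1/(2k)$ of the same number. The spectral theorem now gives

$$\left|\mathbb E\hat D-(\|r\|^2-\|r_k\|^2)\right|\le4\exp(-d^2/(2u))+2/u+1/k.\tag{9}$$

*Step 2: size of the iterates.* We have $\|\Phi M_sb\|\le1$, $0\preceq HM_s\preceq I$, and $\operatorname{tr}(HM_s)\le\alpha s\operatorname{tr}H\le N$. Therefore

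$$\mathbb E\|\Phi M_s\hat b\|^2\le1+\operatorname{tr}((HM_s)^2)/h\le Q.$$

Write $\phi_j=\phi(x_j)$. Conditionally on $\hat b$, the vectors $\zeta_j=\alpha(H-\phi_j\phi_j^\top)w_{j-1}$ are martingale differences. They satisfy

$$w_s=M_s\hat b+\sum_{j=1}^s(I-\alpha H)^{s-j}\zeta_j,\qquad\mathbb E|\zeta_j|^2\le\alpha^2\,\mathbb E\|\Phi w_{j-1}\|^2.\tag{10}$$

Using orthogonality and $\alpha\sum_{i\ge0}H(I-\alpha H)^{2i}\preceq I$, we obtain

$$\sum_{s<N}\mathbb E\|\Phi w_s\|^2\le NQ+\alpha\sum_{s<N}\mathbb E\|\Phi w_s\|^2.$$

Consequently,

$$\sum_{s<N}\mathbb E\|\Phi w_s\|^2\le2NQ.\tag{11}$$

*Step 3: fluctuations from the labeled examples.* Let $\bar W=\mathbb E[W\mid\hat b]$, and decompose

$$\hat D-\mathbb E\hat D=\langle\hat b'-b,W\rangle+\langle b,\bar W-\mathbb EW\rangle+\langle b,W-\bar W\rangle.$$

Since $\sum_sc_s^2\le A^2/J$, Cauchy–Schwarz and (11) bound the second moment of the first term by

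$$\mathbb E\|\Phi W\|^2/h\le2A^2(d+1)Q/h.$$

The second term has second moment at most $\|\psi(K)r\|^2/h\le A^2/h$.

*Step 4: fluctuations from the unlabeled inputs.* Let $\tilde r_i=(I-\alpha K)^ir$. Since $I-\alpha K=(1-\alpha)I+\alpha(I-K)$, each $\tilde r_i$ is a convex combination of the functions $(I-K)^sr$. Thus $\|\tilde r_i\|_4\le B$. Define

$$G_j=\alpha\Phi\sum_{s=j}^{N-1}c_s(I-\alpha H)^{s-j}b=\sum_{s=j}^{N-1}c_s(\tilde r_{s-j}-\tilde r_{s-j+1}).$$

This is a deterministic function of the input. The weights are constant on blocks of length $J$, so the sequence $(c_s)_{j\le s<N}$, extended by zero at both ends, has total variation at most $2A/J$. Summation by parts gives

$$\|G_j\|_4\le2AB/J.$$

By (10), $\langle b,W-\bar W\rangle$ is the sum of the martingale differences obtained by conditionally centering $-G_j(x_j)\langle\phi_j,w_{j-1}\rangle$. By Hölder's inequality, the $j$-th difference has $L^{4/3}$ norm at most

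$$\frac{4AB}J\left(\mathbb E\|\Phi w_{j-1}\|^2\right)^{1/2}.$$

Theorem A.2 with $q=4/3$, Jensen's inequality, and (11) yield

$$\mathbb E|\langle b,W-\bar W\rangle|\le\frac{CAB}JN^{3/4}Q^{1/2}\le CAB(d+1)\left(\frac N{\ell^2}\right)^{1/4}.$$

Since $\ell/2\le N\le\ell^2$, the same expression bounds the first absolute moments of the terms in Step 3. Therefore

$$\mathbb E|\hat D-\mathbb E\hat D|\le CB\,4^d(N/\ell^2)^{1/4}.\tag{12}$$

*Step 5: normalization.* Let $V=\|r\|^2\ge B^{-2}$ and $D=V-\|R(\theta_k)\|^2\in[0,V]$. Considering the cases $\hat V\ge V/2$ and $\hat V<V/2$ separately gives

$$\left|\operatorname{clip}_{[0,1]}(\hat D/\hat V)-D/V\right|\le2B^2\left(|\hat D-D|+|\hat V-V|\right).\tag{13}$$

We have $\mathbb E|\hat V-V|\le\ell^{-1/2}$, which is absorbed by (12). By Lemma 4.2, $D$ is within $8\sqrt{\gamma T}$ of $\|r\|^2-\|r_k\|^2$. Combining these facts with (9), (12), and (13) proves the theorem. ∎

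### B.6 Proof of Theorem 4.4

Let $\delta=(1+\sqrt T)/\sqrt\ell$. We may assume $\delta\le1$. Write $\hat P$ for the empirical distribution, $\hat{\mathcal L}$ for its loss, and $\hat\theta_t$ for its gradient descent iterates.

The population iterates are deterministic. For $t\le k$, Lemma 3.2(ii) gives $\|R(\theta_t)\|\le1$ and $|R(\theta_t)|\le1+\sqrt T$ almost surely. Thus $\|R(\theta_t)\|_{\hat P}^2$ has variance at most $\delta^2$. Also, $\xi_t=\nabla\hat{\mathcal L}(\theta_t)-\nabla\mathcal L(\theta_t)$ satisfies $\mathbb E|\xi_t|^2\le1/\ell$.

By the Chebyshev and Markov inequalities, the following all hold with probability at least $1-4\delta$:

$$\frac1k\sum_{t<k}\|R(\theta_t)\|_{\hat P}^2\le2,\qquad\left|\|R(\theta_k)\|_{\hat P}^2-\|R(\theta_k)\|^2\right|\le\sqrt\delta,$$

$$\frac1k\sum_{t<k}|\xi_t|\le\sqrt{\delta/T},\qquad|\xi_k|\le\sqrt{\delta/T}.$$

Work on this event. Set $e_t=\hat\theta_t-\theta_t$ and $\rho_t=\max\{1,\|R(\theta_t)\|_{\hat P}\}$. Then $\sum_{t<k}\rho_t\le2k$ and $\rho_k\le2$. Lemma 3.2(i), applied to $\hat P$, gives

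$$|e_{t+1}|\le\exp(\eta\gamma\rho_t)|e_t|+\eta|\xi_t|,\qquad\text{so}\qquad|e_k|\le\exp(2\gamma T)\sqrt{\delta T}.$$

Using both parts of Lemma 3.2 at time $k$, we get

$$\begin{aligned}\|R(\hat\theta_k)-R(\theta_k)\|_{\hat P}^2&\le|e_k|\left(|\nabla\hat{\mathcal L}(\hat\theta_k)|+|\nabla\mathcal L(\theta_k)|+|\xi_k|\right)+2\gamma|e_k|^2\\&\le4\exp(6\gamma T)\sqrt\delta.\end{aligned}$$

Hence $\|R(\hat\theta_k)\|_{\hat P}^2$ and $\|R(\theta_k)\|^2$ differ by at most $6\exp(3\gamma T)\delta^{1/4}$. Off the event, they differ by at most $1$. Applying (13) with $\hat D=\hat V-\|R(\hat\theta_k)\|_{\hat P}^2$ finishes the proof. ∎

### B.7 Proof of Theorem 4.5

Part (ii) follows from Theorem 3.3 or Theorem 3.4, according to which term of (1) is smaller.

For part (i), suppose $T\le cT^\star$. We choose a large integer $d_0$, then a small $c\le1/48$, and then a large lower bound on $\ell$. All three depend only on $\varepsilon$ and $B$.

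*Case $\gamma\ell\ge1$.* Put $x=\gamma\ell\in[1,\ell]$. Since $\gamma T\le c\log(2+x)$,

$$\exp(24\gamma T)\frac{1+T}\ell\le\frac{\sqrt{2+\ell}}\ell+c\,\frac{\sqrt{2+x}\,\log(2+x)}x\le\frac{\sqrt{2+\ell}}\ell+Cc.$$

By Theorem 4.4, the empirical gain has error at most $\varepsilon$.

*Case $\gamma\ell<1$.* Now $\gamma T\le c\log3$. If $k\le d_0$, Theorem 4.4 again suffices. Otherwise, use ER with

$$n'=\min\{n,\lfloor4^{-8d_0}\ell^2\rfloor\},\qquad d=\left\lfloor\tfrac18\log_4(\ell^2/n')\right\rfloor,$$

$$u=\lfloor d^2/d_0\rfloor,\qquad J=\lfloor n'/(d+1)\rfloor.$$

For large $\ell$, we have $n'\ge\ell\ge2(d+1)$, so $\ell/2\le N\le n'\le\ell^2$. Moreover,

$$d,u\ge d_0,\qquad d^2/u\ge d_0,\qquad4^d(N/\ell^2)^{1/4}\le4^{-d_0}.$$

The bound in Theorem 4.3 is therefore at most $\varepsilon$.

It remains to check that $T\le uJ/4$. We have $uJ\ge n'd/(8d_0)$. If $n'=n$, then $d$ is at least a universal constant times $\log(1+\ell^2/n)$. Otherwise,

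$$n'\ge\tfrac12\,4^{-8d_0}\ell^2\ge\tfrac12\,4^{-8d_0}\,n\log(1+\ell^2/n).$$

In both cases, $cT^\star\le uJ/4$ for small enough $c$. ∎

### B.8 Proof of Theorem 4.6

Write the mini-batch update as $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)+\eta\zeta_t$, and let $R_t=R(\theta_t)$. Given the past, $\zeta_t$ has mean zero and covariance at most $m^{-1}\mathbb E_z[R_t^2\,\nabla f_{\theta_t}\nabla f_{\theta_t}^\top]$.

(i) The model is affine, so $R_t(z)$ has mean $r_t(z)$ over the run. Let $v_t(z)$ be its variance, and put $F_t=r_t^2+v_t$. Define

$$\kappa_i(z,z')=\eta\langle\phi(x),(I-\eta H)^i\phi(x')\rangle^2.$$

Orthogonality of martingale differences gives

$$v_t(z)\le\frac\eta m\sum_{j<t}\mathbb E_{z'}\left[\kappa_{t-1-j}(z,z')F_j(z')\right].\tag{14}$$

For every $z'$, we have $\mathbb E_z\sum_i\kappa_i(z,z')\le1$. Summing (14) and using $\eta/m\le1/4$ gives

$$\sum_{t\le k}\mathbb E_zF_t\le\tfrac43(k+1)\|r\|^2.$$

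To control the last iterate, we use the inequality

$$(t+1)a_t^2\le2\sum_{s\le t}a_s^2+2\sum_{s<t}(s+1)^2(a_{s+1}-a_s)^2,$$

valid for every real sequence. It follows from Cauchy–Schwarz and the identity $(t+1)a_t=\sum_{s\le t}a_s+\sum_{s<t}(s+1)(a_{s+1}-a_s)$.

Apply it to $r_t(z)$ and to $\sqrt\eta\,\langle\phi(x),(I-\eta H)^t\phi(x')\rangle$. By (3) and the bound $\sum_s(s+1)^2\lambda^3(1-\lambda)^{2s}\le2$ for $\lambda\in[0,1]$, we obtain

$$\mathbb E_z\max_{t\le k}(t+1)r_t^2\le4(k+1)\|r\|^2,\qquad\mathbb E_z\sup_i(i+1)\kappa_i(z,z')\le6.$$

Let $U=\mathbb E_z\max_{t\le k}(t+1)v_t$. Multiply (14) by $t+1$, and split this factor as $(j+1)+(t-j)$ inside the sum. Taking the maximum and integrating gives

$$U\le\frac\eta m\left(4(k+1)\|r\|^2+U+6\sum_{t\le k}\mathbb E_zF_t\right).$$

Hence $U\le16(\eta/m)(k+1)\|r\|^2$. The claim follows because $\mathcal G^{(k)}_{\rm full}-\mathcal G^{(k)}=\mathbb E_zv_k/\|r\|^2$.

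(ii) Put $\Lambda=\log(3+T)$, $\delta=\sqrt{\Lambda(\gamma T+\eta/m)}$, and $\rho^2=T/\delta$. We may assume $\delta\le1/8$. Note that $\Lambda\gamma\rho^2\le\delta$.

Let $w_t=\theta_t-\theta_0$, and let $\tau$ be the first time that $|w_t|>\rho$. For $t<\tau$, (4) shows that $\|\Phi_{\theta_t}w_t+R_t\|\le2$. Therefore

$$\mathbb E\left[|w_{t+1}|^2\mid\text{past}\right]\le|w_t|^2+\eta\left(4\|R_t\|-\|R_t\|^2\right)\le|w_t|^2+4\eta.$$

Optional stopping gives $\Pr(\tau\le k)\le4T/\rho^2=4\delta$.

Define $q_t$ and $a_t$ as in Appendix B.4, and let

$$e_{t+1}=(I-\eta H)e_t+\eta\,\mathbb I(t<\tau)\left(\Phi^*q_t+a_t+\zeta_t\right),\qquad e_0=0.$$

For $t<\tau$, we have $R_t=r_t-\Phi e_t+q_t$, with $\|q_t\|\le\gamma\rho^2/2$ and $|a_t|\le\gamma\rho\|R_t\|$.

By (3), both $\eta\|\Phi(I-\eta H)^i\Phi^*\|$ and $\eta\|\Phi(I-\eta H)^i\|^2$ are at most $\min\{\eta,1/(i+1)\}$. Their sums over $i<k$ are at most $2\Lambda$. Likewise, $\eta\sum_{i<k}\|\Phi(I-\eta H)^i\|\le2\sqrt T$.

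Let $M=\max_{t\le k}(\mathbb E\|\Phi e_t\|^2)^{1/2}$, so that $(\mathbb E[\|R_t\|^2\,\mathbb I(t<\tau)])^{1/2}\le2+M$. Unroll the recursion, using Minkowski's inequality for $q_t$ and $a_t$ and orthogonality for $\zeta_t$. This gives

$$M\le\Lambda\gamma\rho^2+\left(2\sqrt T\gamma\rho+\sqrt{2\Lambda\eta/m}\right)(2+M)\le\delta+4\delta(2+M).$$

Hence $M\le18\delta$, and $\mathbb E\min\{1,\|R_k-r_k\|\}\le23\delta$.

The clipped gain lies in $[0,1]$ and is a $2B$-Lipschitz function of the final residual norm. Thus $\widetilde{\mathcal G}$ is within $CB\delta$ of the gain of the tangent model in expectation. By Lemma 4.2, so is $\mathcal G^{(k)}_{\rm full}$. ∎
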